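# Worst-Case Accuracy of the Attrition Equations for Adversarial Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the single-shot attrition equations of swarm defense can be from the survival probabilities they represent, when trajectories do not react to losses. Suppose that the damage rates against any agent integrate to at most $c$, with at most $\varepsilon$ coming from any one opponent. We show that the worst-case error, over all swarm sizes and all time-varying rates, vanishes with $\varepsilon$ if and only if $c\le e=2.718\ldots$, and we compute its limit for $c>e$. For $1\le c\le 3$ we determine this error up to absolute constants. It has order $\varepsilon$ for fixed $c<e$ and order $\varepsilon^{1/5}$ at $c=e$.

## I. Introduction

Engagements between swarms are decided by random events, but they are usually planned with deterministic models. Walton, Kaminer, Gong, Clark and Tsatsanifos [1] plan the defense of a High Value Unit (HVU) by attaching a survival probability to each agent. These probabilities evolve by coupled differential equations from [2], and the defender trajectories are chosen to maximize the one belonging to the HVU.

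The equations treat the survival of an agent as independent of the survival of its opponents. This is plausible when each agent faces many opponents, none of which matters much alone. An optimizer, however, decides who meets whom and when, and it may exploit any error in the model. In this paper we ask when the equations are accurate for every schedule of encounters.

Monte Carlo comparisons of swarm attrition models appear in [3], [4]. They identify a different error, caused by destroyed defenders that continue to repel attackers. Rigorous bounds for the independence approximation on fixed networks are given in [5], [6] and sharpened by Keliger and Ráth [7]. In the notation of the abstract, [7, Theorem 4.14] bounds the error by $2e^{2c}\varepsilon$ when the rates are constant in time. No value of $c$ is then special.

Time-varying rates allow an engagement to pass through arbitrarily many stages, each involving fresh agents. We show that this creates a threshold at $c=e$, and we find the order of the worst-case error throughout the transition. As in [1], trajectories are assumed not to react to losses. The upper bounds hold for arbitrary rates. The matching examples use pair-specific schedules and very large swarms.

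The constant $e$ is that of Karp and Sipser [8]. Our limiting error equals the draw probability of the normal game on a Poisson Galton–Watson tree, studied by Holroyd and Martin [9]. On such trees the branches are independent and the survival recursion is exact. The work here lies in controlling the dependence between agents, which also produces the exponent $1/5$.

Section II describes the two attrition models, and Section III defines the worst-case error. Section IV states the results. Section V constructs the engagements that give the lower bounds, and Section VI discusses open directions. The upper bounds are proved in the Appendix.

## II. Modeling Mutual Attrition

### A. The Attrition Equations

An *engagement* consists of finitely many attackers and defenders, an HVU labeled $0$, and integrable rates $d_{ik}(t)\ge0$ on $[0,t_f]$. Here $d_{ik}$ is the rate at which agent $k$ damages agent $i$. It vanishes if the two are on the same side or if $k=0$. In [1], these rates are the damage functions evaluated along the trajectories, so they are fixed once the control and the uncertain parameter are fixed.

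The single-shot destruction model of [1], [2] is
$$
\dot q_i=-q_i\sum_k d_{ik}(t)\,q_k,\qquad q_i(0)=1. \tag{1}
$$

### B. The Random Engagement

Let $\xi_i(t)$ indicate that agent $i$ is alive. All agents start alive, and a live agent $i$ is destroyed at rate $\sum_k d_{ik}(t)\xi_k(t)$. The true survival probability is $p_i(t)=\mathbb E\xi_i(t)$. Replacing $\mathbb E\xi_i\xi_k$ by $p_ip_k$ in its derivative gives (1).

Following Sellke [10], we construct the process from independent variables $U_i$, uniform on $(0,1)$. The *hazard* of agent $i$ is $H_i(t)=\int_0^t\sum_kd_{ik}\xi_k\,ds$, and the agent is destroyed when $e^{-H_i(t)}$ reaches $U_i$.

We will also declare some agents *invulnerable*, as in the cavity method [11]. Making $i$ invulnerable changes nothing before the time at which $i$ would have been destroyed. Therefore
$$
\xi_i(t)=\mathbf 1\{U_i<e^{-X_i(t)}\}, \tag{2}
$$
where $X_i$ is the hazard of $i$ in the process with $i$ invulnerable. This hazard does not depend on $U_i$. The identity also holds when other agents are already invulnerable.

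## III. Problem Formulation

Call $\int_0^{t_f}d_{ik}\,dt$ the *exposure* of $i$ to $k$. An engagement is of *class $(c,\varepsilon)$* if, for all $i$ and $k$,
$$
\int_0^{t_f}d_{ik}\,dt\le\varepsilon,\qquad \sum_l\int_0^{t_f}d_{il}\,dt\le c .
$$
Both conditions can be checked directly from the trajectories. They do not limit the number of agents, the horizon, or the total damage that one agent inflicts.

**Problem A (Attrition Accuracy).** Determine
$$
\mathcal E(c,\varepsilon)=\sup|p_0(t_f)-q_0(t_f)|,
$$
where the supremum is over all engagements of class $(c,\varepsilon)$.

The function $\mathcal E$ is nondecreasing in both arguments.

## IV. Consistency of the Attrition Equations

The role of $e$ comes from an elementary contraction. Square-root coordinates of this kind are familiar from work on correlation decay [12].

**Lemma 1.** If a measure $\mu$ has mass at most $c$, and $f,\tilde f\ge0$ are bounded, then
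$$
\Big|e^{-\frac12\int f\,d\mu}-e^{-\frac12\int\tilde f\,d\mu}\Big|\le\sqrt{c/e}\,\sup\Big|\sqrt f-\sqrt{\tilde f}\Big| .
$$

*Proof.* The function $s\mapsto e^{-s^2/2}$ has Lipschitz constant $e^{-1/2}$. Apply the triangle inequality in $L^2(\mu)$. ∎

For $s>0$ define
$$
\Psi(s)=\frac{s}{\sinh s}\,e^{s\coth s}.
$$
Since $(\log\Psi)'=1/s-s/\sinh^2s>0$, this function increases from $e$ to $\infty$. Set
$$
\Delta(c)=0\quad(c\le e),\qquad \Delta(c)=\frac{2\Psi^{-1}(c)}{c}\quad(c>e).
$$

**Theorem 1.** For every $c>0$,
$$
\lim_{\varepsilon\to0}\mathcal E(c,\varepsilon)=\Delta(c).
$$
If $c>e$, then for every $\varepsilon>0$, both $p_0(t_f)-q_0(t_f)$ and $q_0(t_f)-p_0(t_f)$ have supremum at least $\Delta(c)$ over the class $(c,\varepsilon)$.

The limit grows quickly: $\Delta(3)\approx0.53$, $\Delta(4)\approx0.87$ and $\Delta(5)\approx0.95$.

The main theorem describes the transition. Throughout, $a\lesssim b$ and $a=O(b)$ refer to absolute constants, $C$ denotes such a constant, and $a\asymp b$ means $a\lesssim b\lesssim a$.

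**Theorem 2.** Let $1\le c\le3$ and $0<\varepsilon\le1$, and put
$$
\delta=\max\{|c-e|,\ \varepsilon^{2/5}\}.
$$
Then
$$
\mathcal E(c,\varepsilon)\asymp
\begin{cases}\varepsilon/\delta^2,& c\le e,\\[2pt] \sqrt\delta,& c\ge e.\end{cases}
$$
In particular, $\mathcal E(e,\varepsilon)\asymp\varepsilon^{1/5}$. The upper bounds hold for $|p_i(t)-q_i(t)|$, for every agent and every time.

Because these bounds are uniform, they survive optimization. Problem SD of [1] minimizes the average of $1-q_0(t_f)$ over a prior distribution of parameters. Suppose that every admissible control and parameter value gives an engagement of class $(c,\varepsilon)$. Then a solution of Problem SD minimizes the average of $1-p_0(t_f)$ to within $2\mathcal E(c,\varepsilon)$, since the two costs differ by at most $\mathcal E(c,\varepsilon)$ at every control.

## V. Extremal Examples

Let $p_*$ be the fixed point of $f_c(x)=e^{-cx}$, and put $m=cp_*$. Then $p_*=e^{-m}$ and $me^m=c$.

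### A. Example Engagement 1: Amplification Above the Threshold

Let $c>e$, so that $m>1$. Suppose that $x<y$ form a two-cycle of $f_c$, and put $2s=c(y-x)$. Then $y=e^{2s}x$, and hence
$$
cx=s\coth s-s,\qquad cy=s\coth s+s,\qquad c=cy\,e^{cx}=\Psi(s).
$$
There is thus at most one two-cycle, and its width is $\Delta(c)$. The increasing map $f_c\circ f_c$ has slope $m^2>1$ at $p_*$. It follows that the two-cycle exists, and that iterates of $f_c\circ f_c$ starting below or above $p_*$ converge to its lower or upper point, respectively.

We arrange agents in a rooted tree. Each fires only at its parent, after all fire on itself has ended. The final root is the HVU, and sides alternate with depth.

Begin with a root having $L\ge c/\varepsilon$ children, with exposure $c/L$ to each. Using opponents that are never fired on, give each child a survival probability $x\in(e^{-c},1)$. This value is the same in both models. For the root, (1) gives $e^{-cx}$, whereas the true probability is
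$$
\big(1-x+xe^{-c/L}\big)^L>e^{-cx}
$$
by strict convexity. For $x$ slightly above $p_*$, these two values lie on opposite sides of $p_*$.

Now attach $M$ independent copies of this tree to a new root, with exposure $c/M$ to each. The value given by (1) is transformed by $f_c$. So is the true value, in the limit $M\to\infty$. After $n$ repetitions, with $M\to\infty$ first and then $n\to\infty$, the two values approach opposite points of the two-cycle. The parity of $n$ determines which is larger. This proves the lower bounds in Theorem 1.

### B. Example Engagement 2: Accumulation Near the Threshold

We prove that $\mathcal E(c,\varepsilon)\gtrsim\varepsilon/\delta^2$ for $1\le c\le e$. By monotonicity we may assume that $\varepsilon$ is below a small absolute constant. Here $1/2<m\le1$ and $1-m\le e-c\le\delta$. Put $n=1+\lceil1/\delta\rceil$.

The construction uses defenders whose fire matters only if they are alive. Equation (1) nevertheless discounts that fire by their survival probability.

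*Construction.* The root of the tree is the HVU, at level $n$.

- A node of level $\ell\ge1$ has $M$ *early* and $M$ *late* attackers as children, with exposure $c/(2M)$ to each.
- Each of these attackers has $M$ defenders of level $\ell-1$ as children.
- A defender of level $0$ receives total exposure $m$, in equal parts, from $M$ further attackers that play no other role.

A defender *guards* its late children and all attackers below them, except those last auxiliary attackers. The HVU guards nobody. An attacker with $b$ guards has exposure $\varepsilon$ to each guard, and total exposure $c-b\varepsilon/p_*$, in equal parts, to its children. Since $b\varepsilon\le n\varepsilon\le m$, this defines an engagement of class $(c,\varepsilon)$ for large $M$.

The schedule is recursive. For an attacker, run the schedules of its children, and then let its children and guards fire on it. For a node of level $\ell\ge1$, run the schedules of its early children and let them fire on it, and then do the same for its late children. A guard therefore fires at the attackers it guards between the two volleys that it receives.

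*True probabilities.* Consider the survival probability of a node when its ancestors are invulnerable. By (2), we may compute its hazard with the node itself invulnerable too. The subtrees of its children are then independent.

By induction from level $0$, these survival probabilities all tend to $p_*$ as $M\to\infty$. Indeed, the limit for an attacker is
$$
\exp\big(-b\varepsilon-(c-b\varepsilon/p_*)p_*\big)=p_*,
$$
and the limit for its parent is $e^{-cp_*}=p_*$. In particular $p_0(t_f)\to p_*$.

*Solution of (1).* The values below do not depend on $M$. Write the final value of $q$ at a defender or the HVU as $p_*e^{-x}$, so that $x=0$ at level $0$. The children of a given attacker share one value $x'$. That attacker has final value $e^{-h}$, where
$$
h=(m-b\varepsilon)e^{-x'}+\varepsilon\sum_{\text{guards }a}\bar q_a
$$
and $\bar q_a$ is the value of $q_a$ after its early volley. The value $x$ of a node is the mean of $m(e^{m-h}-1)$ over its children.

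Induction on the level gives $h\le m$ and $x\ge0$. Each early volley therefore has hazard at least $m/2$, so $\bar q_a\le e^{-1/4}<0.8$. We also have
$$
m-h=m(1-e^{-x'})+\varepsilon\sum_a\big(e^{-x'}-\bar q_a\big). \tag{3}
$$

Let $\psi(x)=m\big(e^{m(1-e^{-x})}-1\big)$. Then $\psi(0)=0$, and for $x\ge0$,
$$
m^2e^{-(1-m)x-x^2/2}\le\psi'(x)\le1. \tag{4}
$$
By (3) and (4), $m(e^{m-h}-1)\le x'+Cn\varepsilon$. Hence every $x$ satisfies
$$
x\lesssim n^2\varepsilon\lesssim\varepsilon/\delta^2\le\min\{\varepsilon^{1/5},\sqrt\delta\}.
$$
For small $\varepsilon$, each summand in (3) is thus at least $0.1$, and (4) gives $\psi(x')\ge e^{-C\delta}x'$. Consequently
$$
m(e^{m-h}-1)\ge e^{-C\delta}x'+b\varepsilon/20 .
$$

The children of level-$\ell$ nodes have $(n-\ell)/2$ guards on average. The mean $x_\ell$ of $x$ over level $\ell$ therefore satisfies
$$
x_\ell\ge e^{-C\delta}x_{\ell-1}+(n-\ell)\varepsilon/40 .
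$$
Since $n\delta\lesssim1$ and $n\ge2$, we obtain $x_n\gtrsim n^2\varepsilon\ge\varepsilon/\delta^2$. As $q_0(t_f)=p_*e^{-x_n}$, the bound follows.

For $e\le c\le3$, the two examples give $\mathcal E(c,\varepsilon)\ge\max\{\mathcal E(e,\varepsilon),\Delta(c)\}$. The expansion $\log\Psi(s)=1+s^2/6+O(s^4)$ shows that $\Delta(c)\asymp\sqrt{c-e}$ in this range. Thus $\mathcal E(c,\varepsilon)\gtrsim\sqrt\delta$, which completes the lower bounds in Theorem 2.

## VI. Conclusions

Weak pairwise interactions alone do not justify the attrition equations when the rates vary in time. A guarantee over all schedules is available exactly when the bound on each agent's total exposure is at most $e$. Within a window of width $\varepsilon^{2/5}$ around this value, the worst-case error has order $\varepsilon^{1/5}$.

These are worst-case statements, and they do not show that the simulations in [1] are inaccurate. One direction for future work is to find the threshold when all rates come from a single distance-dependent damage function and speeds are bounded. Another is to treat trajectories that react to losses, as in [3], [4].

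## Appendix: Proof of the Upper Bounds

### A. Assumptions and Definitions

Fix an engagement of class $(c,\varepsilon)$. A *point* is a pair consisting of an agent and a time. For $v=(i,t)$, define a measure on points by
$$
\mu_v(\{k\}\times ds)=d_{ik}(s)\mathbf 1\{s\le t\}\,ds .
$$
It has mass at most $c$, and mass at most $\varepsilon$ on each agent. In integrals against $\mu_v$, the variable is $u=(k,s)$ unless stated otherwise. Equation (1) becomes
$$
q=e^{-h},\qquad h(v)=\int q\,d\mu_v .
$$

Put $\chi_k(x)=\mathbf 1\{U_k<x\}$ for $0\le x\le1$, and $\chi_k(x)=x$ for $x>1$. This function is nondecreasing and has mean $x$. Its centered version $D_k(x)=\chi_k(x)-x$ satisfies
$$
|D_k|\le1,\qquad \mathbb E\big(D_k(x)-D_k(x')\big)^2\le|x-x'| .
$$

For a set $S$ of agents, let $X^S(v)$ be the hazard at $v=(i,t)$ when $S'=S\cup\{i\}$ is invulnerable. Put $\pi^S=e^{-X^S}$. Then $\pi^S(v)$ does not depend on $U_i$, and (2) gives
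$$
p_i(t)=\mathbb E\pi^\emptyset(v),\qquad X^S(v)=\int\chi_k\big(\pi^{S'}(u)\big)\,d\mu_v+O(|S|\varepsilon). \tag{5}
$$

### B. Proof of Theorem 1

We use alternating truncations, as in [9]. Let $a_0=\alpha_0=0$ and $b_0=\beta_0=1$. For $v=(i,t)$, set
$$
a_{n+1}(v)=e^{-\int b_n d\mu_v},\qquad b_{n+1}(v)=e^{-\int a_n d\mu_v},
$$
$$
\alpha_{n+1}(v)=\chi_i\big(e^{-\int\beta_n d\mu_v}\big),\qquad \beta_{n+1}(v)=\chi_i\big(e^{-\int\alpha_n d\mu_v}\big).
$$
By induction, $a_n\le q\le b_n$ and $\alpha_n\le\xi\le\beta_n$, and the intervals $[a_n,b_n]$ are nested.

Suppose that $\eta_n$ bounds both $\mathbb E|\alpha_n(u)-\chi_k(a_n(u))|$ and $\mathbb E|\beta_n(u)-\chi_k(b_n(u))|$ for all $u$. We may take $\eta_0=0$. Independence of the $U_k$ gives
$$
\mathbb E\Big|\int(\beta_n-b_n)\,d\mu_v\Big|\le\tau:=c\eta_n+\sqrt{c\varepsilon}.
$$
If $\alpha_{n+1}(v)\ne\chi_i(a_{n+1}(v))$, then either this integral exceeds $\sqrt\tau$ in absolute value, or $|U_i-a_{n+1}(v)|\le\sqrt\tau$. The same argument applies to $\beta_{n+1}$, so we may take $\eta_{n+1}=3\sqrt\tau$. For fixed $n$, it follows that $\eta_n\to0$ as $\varepsilon\to0$.

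Let $\kappa_n$ be the supremum of $b_n-a_n$ over all points of all engagements with total exposures at most $c$. We have shown that $\mathcal E(c,\varepsilon)\le\kappa_n+\eta_n$. Since $b_{n+1}\le e^{c\kappa_n}a_{n+1}$, writing $2s=c\kappa_n$ gives
$$
\kappa_{n+2}\le\max_{z\ge0}\big(e^{-z}-e^{-e^{2s}z}\big)=\frac{c\kappa_n}{\Psi(c\kappa_n/2)} .
$$
The maximum is attained at $z=s\coth s-s$. The nonincreasing sequence $\kappa_n$ therefore has a limit $\kappa$ with either $\kappa=0$ or $\Psi(c\kappa/2)\le c$. In both cases $\kappa\le\Delta(c)$. Let $\varepsilon\to0$ and then $n\to\infty$. ∎

### C. Supporting Lemmas

From now on, assume the hypotheses of Theorem 2. Put
$$
\rho=\varepsilon/\delta,\qquad \nu^2=\delta^2\rho+\rho^2 .
$$
Then $\delta\le2$, $\rho\le\min\{1,\delta^{3/2}\}$, $\varepsilon\sqrt\rho\le\nu^2$, and $e^{-3}\le q\le1$.

We will subtract the leading random fluctuation of the hazards and show that the remainder contracts. To define that fluctuation, let
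$$
Af(v)=e^{-\delta}\int qf\,d\mu_v,\qquad g=q^{-1/2}.
$$
By Cauchy–Schwarz, the inequality $h\le e^{h-1}$, and $c\le e+\delta$,
$$
Ag\le e^{-\delta}\sqrt{ch}\le e^{-\delta/2}g . \tag{6}
$$
The measure $\Gamma_v$ defined by $\int f\,d\Gamma_v=\sum_{n\ge0}A^nf(v)$ therefore has mass $O(1/\delta)$. Set
$$
\zeta(u)=D_k(q(u)),\qquad z_k(v)=\int_{\{k\}\times[0,t_f]}\zeta\,d\mu_v,
$$
$$
Z_k=\sum_{n\ge0}(-A)^nz_k,\qquad Z=\sum_kZ_k .
$$
Each $Z_k$ is centered and depends only on $U_k$, and
$$
Z(v)=\int\zeta\,d\mu_v-AZ(v). \tag{7}
$$

**Lemma 2.** At every point, $|Z_k|\lesssim\rho$ for all values of $U_k$. Moreover $\mathbb EZ^2=\sum_k\mathbb EZ_k^2\lesssim\rho$ and $\mathbb EZ^4\lesssim\rho^2$.

*Proof.* The first bound follows from $|z_k|\le\varepsilon$. The third follows from the first two by independence. The second uses the ordering of time.

For a time $\tau$, let $f_\tau(u)$ be the $\mu_u$-mass of the points earlier than $\tau$. Let $F_\tau$ and $g_\tau$ equal $f_\tau$ and $g$ at points of time at least $\tau$, and zero elsewhere. By (6),
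$$
g_\tau-Ag_\tau\ge e^{-\delta-3/2}F_\tau .
$$
Applying $\sum_nA^n$ gives
$$
\int F_\tau\,d\Gamma_v\lesssim1 . \tag{8}
$$

For two points on the same agent, $0\le\mathbb E\zeta(k,s)\zeta(k,s')\le h(k,\min\{s,s'\})$. For points on different agents the expectation is zero. Hence
$$
\mathbb EZ(v)^2\le\iint\Big[\iint\mathbb E\zeta(u')\zeta(w')\,d\mu_u(u')\,d\mu_w(w')\Big]d\Gamma_v(u)\,d\Gamma_v(w).
$$
At the cost of a factor $2$, restrict to pairs in which $u$ is no earlier than $w$. Let $\tau$ be the time of $w$. The integral over $w'$ is at most $\varepsilon f_\tau(u')$. Splitting at time $\tau$,
$$
\int f_\tau\,d\mu_u\le cF_\tau(u)+\int F_\tau\,d\mu_u\lesssim F_\tau(u)+AF_\tau(u).
$$
By (8), the right side has $\Gamma_v$-integral $O(1)$. Integration over $w$ now gives $\mathbb EZ(v)^2\lesssim\varepsilon/\delta$. ∎

For $v=(i,t)$, let $W(v)$ be the point of $[-\frac1{100},\frac1{100}]$ nearest to $Z(v)-Z_i(v)$. Define the corrected solution by
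$$
\hat h=h+W,\qquad \hat q=e^{-\hat h}.
$$
Then $\hat q(v)\in[e^{-4},2]$ does not depend on $U_i$, and it changes by $O(\rho)$ when any one $U_l$ changes. Also $\mathbb EW^2\lesssim\rho$ and $W=Z+O(\rho+Z^2)$.

**Lemma 3.** Fix $v$, and let
$$
R(\lambda)=\int\chi_k\big(e^{2\lambda}\hat q(u)\big)\,d\mu_v-e^{2\lambda}\hat h(v).
$$
For each $\beta>0$ there is $C_\beta$, depending only on $\beta$, such that every random variable $\Lambda$ with $|\Lambda|\le4$ satisfies
$$
\mathbb E\Big|\int_0^\Lambda R(\lambda)e^{-\lambda}d\lambda\Big|\le\beta\delta\,\mathbb E\Lambda^2+C_\beta\,\nu^2/\delta .
$$

*Proof.* Write $R=e^{2\lambda}r+N_1+N_2$, where
$$
r=\int(\hat q+\zeta)\,d\mu_v-\hat h(v),\qquad N_1(\lambda)=\int\big[D_k(e^{2\lambda}q)-e^{2\lambda}\zeta\big]d\mu_v,
$$
$$
N_2(\lambda)=\int V_u\,d\mu_v,\qquad V_u=D_k(e^{2\lambda}\hat q(u))-D_k(e^{2\lambda}q(u)).
$$
Since $\beta$ is arbitrary, it suffices to bound each part up to an absolute factor. Throughout, $|\lambda|\le4$.

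*Step 1: the term $r$.* Expand $\hat q=qe^{-W}$ and use (7):
$$
r=-(1-e^{-\delta})\int qZ\,d\mu_v+O\Big(\rho+Z(v)^2+\int Z^2d\mu_v\Big).
$$
Lemma 2 gives $\mathbb Er^2\lesssim\nu^2$. Now use $|r\Lambda|\le\beta\delta\Lambda^2+r^2/(\beta\delta)$.

*Step 2: the term $N_1$.* This is a sum over agents of independent centered variables of size $O(\varepsilon)$, with total variance $O(\varepsilon|\lambda|)$. Rosenthal's inequality [13] bounds the sixth moment of such a sum, up to a constant, by the cube of its variance plus the sum of the sixth moments. Thus $\mathbb EN_1^6\lesssim(\varepsilon|\lambda|)^3$ for $|\lambda|\ge\lambda_0:=\varepsilon/\delta^2$. We have
$$
\int_{|\lambda|\le|\Lambda|}|N_1|\,d\lambda\le\beta\delta\Lambda^2+\int_{-4}^4\big(|N_1|-\beta\delta|\lambda|\big)_+d\lambda .
$$
Up to a constant, the last integral has expectation at most
$$
\lambda_0\sqrt{\varepsilon\lambda_0}+\int_{\lambda_0}^\infty\frac{(\varepsilon\lambda)^3}{(\beta\delta\lambda)^5}\,d\lambda=(1+\beta^{-5})\frac{\rho^2}{\delta}.
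$$

*Step 3: the term $N_2$ at fixed $\lambda$.* Let $\mathbb E_k$ denote integration over $U_k$. Then $\mathbb E_kV_u=0$ and $\mathbb EV_u^2\lesssim\mathbb E|W(u)|\lesssim\sqrt\rho$. Pairs of points on the same agent therefore contribute $O(\varepsilon\sqrt\rho)$ to $\mathbb EN_2^2$.

For the other pairs we use a replacement argument, as in stability theory [14]. Let $u$ and $w$ lie on agents $k\ne l$, and condition on all variables except $U_k$ and $U_l$. Obtain $V_u^0$ from $V_u$ by setting $U_l=1/2$, and $V_w^0$ from $V_w$ by setting $U_k=1/2$. Centering gives
$$
\mathbb EV_uV_w=\mathbb E(V_u-V_u^0)(V_w-V_w^0).
$$
The first factor is bounded in absolute value by $C\rho$ plus the indicator that $U_k$ lies in a fixed interval of length $O(\rho)$. The second has the same bound in terms of $U_l$. The expectation is therefore $O(\rho^2)$, and
$$
\mathbb EN_2(\lambda)^2\lesssim\varepsilon\sqrt\rho+\rho^2\lesssim\nu^2 . \tag{9}
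$$

*Step 4: the integral of $N_2$.* Let $I(\lambda)=\int_0^\lambda N_2(\sigma)e^{-\sigma}d\sigma$. Then $I(\lambda)=\int G_u\,d\mu_v$, where
$$
G_u=\phi_k(\hat q(u))-\phi_k(q(u)),\qquad \phi_k(x)=\int_0^\lambda D_k(e^{2\sigma}x)e^{-\sigma}d\sigma .
$$
For $x,x'\in[e^{-4},2]$, the indicators in $\phi_k(x)$ and $\phi_k(x')$ differ on a set of $\sigma$ of length $O(|x-x'|)$. Thus $|\phi_k(x)-\phi_k(x')|\lesssim|x-x'|$ surely. By Fubini's theorem, the mean of this absolute difference is $O(|\lambda||x-x'|)$. Together these give
$$
\mathbb E_k\big(\phi_k(x)-\phi_k(x')\big)^2\lesssim|\lambda|(x-x')^2 .
$$

Let $\Pi_l=1-\mathbb E_l$. These are commuting orthogonal projections, and $\Pi_kG_u=G_u$. The last bound gives $\mathbb EG_u^2\lesssim|\lambda|\rho$. For $l\ne k$, resampling $U_l$ gives $\mathbb E(\Pi_lG_u)^2\lesssim|\lambda|\,\mathbb EZ_l(u)^2$. By Lemma 2,
$$
\sum_l\mathbb E(\Pi_lG_u)^2\lesssim|\lambda|\rho .
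$$
For $u$ and $w$ on any agents $k$ and $l$,
$$
\mathbb EG_uG_w=\mathbb E(\Pi_lG_u)(\Pi_kG_w)\le\tfrac12\mathbb E(\Pi_lG_u)^2+\tfrac12\mathbb E(\Pi_kG_w)^2 .
$$
Each agent has mass at most $\varepsilon$, so integration over $u$ and $w$ yields
$$
\mathbb EI(\lambda)^2\lesssim\varepsilon\rho|\lambda| . \tag{10}
$$

Finally, let $I_*=\sup_{|\lambda|\le4}|I(\lambda)|/(|\lambda|+\sqrt\rho)$. Differentiating the square of this quotient, and using (9) and (10),
$$
\mathbb EI_*^2\le\int_{-4}^4\frac{2\,\mathbb E|II'|}{(|\lambda|+\sqrt\rho)^2}\,d\lambda\lesssim\nu\,(\varepsilon\sqrt\rho)^{1/2}\le\nu^2 .
$$
The required bound follows from $|I(\Lambda)|\le I_*(|\Lambda|+\sqrt\rho)$ and $\sqrt\rho\le\nu/\delta$, as in Step 1. ∎

The next lemma gives a form of the contraction in Lemma 1 that retains a quartic gain at $c=e$.

**Lemma 4.** There is an absolute constant $\gamma>0$ with the following property. Let $a\in[0,4]$, $b\in[-\frac1{100},4]$ and $y=|e^{-a/2}-e^{-b/2}|$. There is $\Lambda$, measurable in $(a,b)$, with $|\Lambda|\le4$, $|\Lambda|\lesssim y$, and
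$$
\int_0^\Lambda(a-e^{2\lambda}b)e^{-\lambda}d\lambda\ge ey^2+\gamma y^4 .
$$

*Proof.* With $T=e^\Lambda$, the integral equals $(1-1/T)(a-Tb)$. This is unchanged under $(a,b,T)\mapsto(b,a,1/T)$, and the case $a=b$ is trivial, so assume $a>b$. Put $y_0=1-e^{-(a-b)/2}=e^{b/2}y$ and $T_0=1+28y_0<e^4$.

If $a\le T_0^2b$, take $T=\sqrt{a/b}$. The integral is then $d^2$, where $d=\sqrt a-\sqrt b$. On $[0,2]$ we have $se^{-s^2/2}\le e^{-1/2}(1-\gamma_1(s-1)^2)$ for some $\gamma_1>0$. Integrating over $[\sqrt b,\sqrt a]$ gives $\sqrt e\,y\le d-\gamma_1d^3/12$. Hence $d\ge\sqrt e\,y+\gamma_1y^3/12$, which suffices.

If $a>T_0^2b$, take $T=T_0$. Since $a-b\ge2y_0+y_0^2$ and $y_0\le1$, the integral is at least
$$
(a-b)\frac{T_0-1}{T_0+1}\ge\frac{14(2+y_0)}{1+14y_0}\,y_0^2\ge2.8\,y_0^2\ge2.77\,y^2 .
$$
This suffices because $2.77>e$ and $y$ is bounded. ∎

### D. Main Theorem Proof

Define the bounded nondecreasing sequence
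$$
B_j=\sup_{v,\ |S|\le j}\mathbb E\Big(\sqrt{\pi^S(v)}-\sqrt{\hat q(v)}\Big)^2 .
$$
By (5) and $\mathbb EW^2\lesssim\rho$,
$$
|p_i(t)-q_i(t)|\lesssim\sqrt{B_0}+\sqrt\rho . \tag{11}
$$

Fix $v$ and $S$ with $|S|\le j$. Apply Lemma 4 with $a=X^S(v)$ and $b=\hat h(v)$, and call the resulting random variables $Y$ and $\Lambda$. By (5),
$$
a-e^{2\lambda}b=\int\big[\chi_k(\pi^{S'}(u))-\chi_k(e^{2\lambda}\hat q(u))\big]d\mu_v+R(\lambda)+O(j\varepsilon).
$$
Multiply by $e^{-\lambda}$ and integrate from $0$ to $\Lambda$. The first term contributes at most
$$
\int\!\!\int_{\mathbb R}\Big(\operatorname{sgn}\lambda\,\big[\chi_k(\pi^{S'}(u))-\chi_k(e^{2\lambda}\hat q(u))\big]\Big)_+e^{-\lambda}\,d\lambda\,d\mu_v .
$$
Neither argument of $\chi_k$ depends on $U_k$, and $\chi_k(x)$ is nondecreasing with mean $x$. Integration over $U_k$ therefore replaces each $\chi_k(x)$ by $x$, even inside the positive part. For $x,x'>0$,
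$$
\int_{\mathbb R}\big(\operatorname{sgn}\lambda\,[x-e^{2\lambda}x']\big)_+e^{-\lambda}d\lambda=\big(\sqrt x-\sqrt{x'}\big)^2 .
$$
The first term thus contributes at most $cB_{j+1}$ in expectation.

For the second term, use Lemma 3 and $|\Lambda|\lesssim Y$, with $\beta$ a small absolute constant. Its expected contribution is at most $\frac\delta4\mathbb EY^2+C\nu^2/\delta$. The third contributes at most $\frac\delta4\mathbb EY^2+Cj^2\varepsilon^2/\delta$. Since $\mathbb EY^4\ge(\mathbb EY^2)^2$ and $\varepsilon\le\delta\nu$, taking suprema gives
$$
(e-\delta/2)B_j+\gamma B_j^2\le cB_{j+1}+C(1+j^2\delta^2)\,\nu^2/\delta .
$$

Average over $j\ge0$ with probability weights proportional to $e^{-j\delta/12}$, and write $\bar B\ge B_0$ for the average of $B_j$. The average of $B_{j+1}$ is at most $e^{\delta/12}\bar B$, and that of $j^2\delta^2$ is $O(1)$. By Jensen's inequality,
$$
(e-\delta/2)\bar B+\gamma\bar B^2\le ce^{\delta/12}\bar B+C\nu^2/\delta . \tag{12}
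$$

*Case 1: $c\ge e-\varepsilon^{2/5}$.* Since $c\le e+\delta$ and $\nu^2\lesssim\delta^3$, (12) gives $\bar B^2\lesssim\delta\bar B+\delta^2$. Hence $\bar B\lesssim\delta$, and by (11) the error is $O(\sqrt\delta)$. If also $c\le e$, then $\delta=\varepsilon^{2/5}$ and $\sqrt\delta=\varepsilon/\delta^2$, as required.

In the remaining cases $c=e-\delta$. The function $(e-\delta)e^{\delta/12}$ has derivative below $-3/4$ for $\delta\ge0$, so $ce^{\delta/12}\le e-3\delta/4$. Then (12) gives
$$
\bar B\lesssim\nu^2/\delta^2=\rho+\rho^2/\delta^2 . \tag{13}
$$

*Case 2: $c=e-\delta$ and $\delta^2\le\rho$.* By (11) and (13), the error is $O(\rho/\delta)=O(\varepsilon/\delta^2)$.

*Case 3: $c=e-\delta$ and $\delta^2>\rho$.* Now $\bar B\lesssim\rho$. Let $p^S=\mathbb E\pi^S$. For $|S|\le j$,
$$
\operatorname{Var}X^S(v)\le\mathbb E\big(X^S(v)-h(v)\big)^2\lesssim B_j+\rho .
$$
Taylor expansion about $\mathbb EX^S(v)$, together with (5), gives
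$$
p^S(v)=\exp\Big(-\int p^{S'}d\mu_v\Big)+O(B_j+\rho+j\varepsilon).
$$
Both $p^S(v)$ and the exponential are at least $e^{-3}$, so their square roots differ by the same order. Put $L_j=\sup_{v,|S|\le j}|\sqrt{p^S(v)}-\sqrt{q(v)}|$. Lemma 1 and $\sqrt{c/e}\le e^{-\delta/6}$ give
$$
L_j\le e^{-\delta/6}L_{j+1}+C(B_j+\rho+j\varepsilon).
$$
Averaging with the same weights yields $\bar L\le e^{-\delta/12}\bar L+C\rho$. Therefore
$$
|p_i(t)-q_i(t)|\le2L_0\le2\bar L\lesssim\rho/\delta=\varepsilon/\delta^2 .
$$
With the lower bounds of Section V, this proves Theorem 2. ∎
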